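# PATHWISE OVERTAKING OPTIMALITY IN ERGODIC MARKOV CONTROL PROCESSES: A NECESSARY AND SUFFICIENT CONDITION

Claude

*Autonomous unpublished manuscript*

*Abstract.* We apply Ramsey's overtaking criterion to the realized costs of a Markov control process, rather than to their expectations. A policy is optimal in this sense if it can be coupled with any other policy so that, almost surely, its total cost is eventually no larger. Such a policy minimizes the expectation of every bounded measurable functional that respects Ramsey's order. We treat Borel models with compact action sets, strongly continuous transitions, geometric ergodicity uniform over stationary policies, a cost moment of order $p>2$, and an average optimal stationary policy of positive asymptotic variance. For these models, an optimal policy exists in the class of all policies if and only if $\int_0^1\omega(\delta)^2\,d\delta/\delta<\infty$, where $\omega(\delta)$ is the oscillation of the asymptotic standard deviation over the $\delta$-average optimal stationary policies. In that case every average optimal stationary policy is optimal. So is every policy whose regret is almost surely $O(a_n)$ for a nondecreasing sequence with $\sum(a_n/n)^2<\infty$, and this series test is sharp.

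*2020 Mathematics Subject Classification*: 93E20, 90C40, 60F15.

*Key words and phrases*: Markov control processes, overtaking optimality, stochastic dominance, coupling, strong invariance principle.

**1. Introduction.** Ramsey (1928) prefers one cost stream to another if its partial sums are eventually smaller. In stochastic control this criterion, and its weakening by Gale (1967) and von Weizsäcker (1965), are normally applied to *expected* costs. Hernández-Lerma and Vega-Amaya (1998) proved that an ergodic Markov control process on Borel spaces has an overtaking optimal policy, in the weaker sense, among the stationary policies. Among all policies there may be none [Brown (1965), Nowak and Vega-Amaya (1999)]. The 1998 paper ends by asking for *pathwise* versions of its results, and for limit theorems such as the law of the iterated logarithm.

The known answers concern particular features of the cost path. Hernández-Lerma, Vega-Amaya and Carrasco (1999) treat its long-run average and its variance. Mendoza-Pérez and Hernández-Lerma (2010) prove asymptotic normality. For finite state spaces, Mandl and Romera Ayllón (1987) obtain an asymptotic bound on the distribution of the cost and a result of arcsine type; see also Laušmanová (1989) and Mandl and Laušmanová (1991). Another line of work drives two policies by a prescribed common noise and estimates how far one can fall behind the other [Dai Pra *et al.* (2001), Belkina and Rotar (2006)].

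We ask when a single policy is best for *all* features that respect Ramsey's order, that is, when its cost process is stochastically smallest for that order. We show that this depends only on the means and variances of the stationary policies. Let $\omega(\delta)$ be the largest difference between the asymptotic standard deviations of two stationary policies whose average costs are within $\delta$ of the minimum. Assume the continuity and ergodicity conditions of the 1998 paper, a cost moment of order $p>2$, and positive variance for some average optimal stationary policy. Then a stochastically smallest cost process exists if and only if

$$\int_0^1\omega(\delta)^2\,\frac{d\delta}{\delta}<\infty. \tag{1}$$

When (1) holds, every average optimal stationary policy overtakes every policy almost surely, under a suitable coupling, by a margin that tends to infinity. When (1) fails, there are two long-run goals, each attainable with probability one, that no policy attains jointly with positive probability. In a finite model, (1) says that the average optimal stationary policies have equal variances. In general, even uniqueness of the average optimal stationary policy does not suffice. To our knowledge, no characterization of this kind was known, even for finite models.

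The proofs use several known tools: Mandl's (1973) martingale decomposition, Skorokhod embedding as in Strassen (1967), the tangent pursuit rule of Lifshits and Setterqvist (2015), and Goldstein's (1979) coupling theorem. The main step converts the changes of variance available to a controller into an adapted drift of finite energy. The square in (1) has the same origin as the one in Kakutani's (1948) theorem on product measures.

Section 2 introduces the model. Section 3 states the characterization, and Section 4 states an invariance principle and its consequences. The proofs are in Section 5. Section 6 contains two examples, and Section 7 some open problems.

REMARK 1.1. Couplings serve here to compare *laws*, as is usual for stochastic orders [Kamae *et al.* (1977)]. They depend on the competing policy and may look into the future. We make no claim about a coupling prescribed as part of the model, as in the common-noise papers above or in Kaya *et al.* (2026).

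REMARK 1.2. *Notation.* $K$ denotes a finite constant that may change from line to line. In almost sure statements, the constant implicit in $O(\cdot)$ may be random. All random elements take values in Borel spaces, so two couplings with a common marginal can be realized on one probability space. We use this without further mention.

**2. Preliminaries.** Let $(\mathbf X,\mathbf A,\{\mathbf A(x)\},Q,C)$ be a Markov control model with Borel state and action spaces, transition law $Q$ and measurable one-stage cost $C$. The set $\mathbf K$ of feasible state-action pairs is Borel and contains the graph of a measurable map. Let $\Pi$ be the set of randomized history-dependent policies, and $\mathbf F$ the set of deterministic stationary ones. We write

$$Qu(x,a):=\int u(y)\,Q(dy\,|\,x,a),\qquad S_n:=\sum_{t<n}C(x_t,a_t),\qquad S:=(S_n)_{n\ge1}.$$

A subscript $f\in\mathbf F$ on $Q$, or on a function on $\mathbf K$, means that $a=f(x)$.

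ASSUMPTION 2.1. There are a measurable function $V\ge1$ and a number $p>2$ such that:

(a) each $\mathbf A(x)$ is compact and each $C(x,\cdot)$ is lower semicontinuous;

(b) each $Qu(x,\cdot)$ is continuous, for $u$ bounded and measurable and for $u=V$;

(c) $|C(x,a)|^p\le KV(x)$ on $\mathbf K$.

ASSUMPTION 2.2. There are $\gamma\in(0,1)$ and $K$ such that $QV\le\gamma V+K$ on $\mathbf K$, and every $f\in\mathbf F$ has an invariant probability measure $\mu_f$ with

$$|Q_f^nu-\mu_f(u)|\le K\gamma^nV\qquad\text{whenever } |u|\le V,\ n\ge0.$$

These conditions follow from the hypotheses of Hernández-Lerma and Vega-Amaya (1998), except that they take $p=1$. We may and do suppose that $p\le4$.

For $0<r\le1$, Jensen's and Hölder's inequalities give, uniformly in $n$, $\pi$ and $f$,

$$E_x^\pi V^r(x_n)\le KV^r(x),\qquad \mu_f(V)\le K, \tag{2}$$

$$|Q_f^nu-\mu_f(u)|\le K\gamma^{rn}V^r\qquad\text{whenever } |u|\le V^r. \tag{3}$$

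For a function $g$ on $\mathbf K$ we abbreviate $\mu_f(g_f)$ to $\mu_f(g)$. The following form of the optimality equation is essentially known [see Hernández-Lerma and Lasserre (1999), Chapter 10].

PROPOSITION 2.3. *Suppose that Assumptions 2.1 and 2.2 hold, and fix $r\in(0,1]$. Let $g$ be measurable on $\mathbf K$ and lower semicontinuous in $a$, with $|g|\le GV^r$. Then $\rho_g:=\min_f\mu_f(g)$ exists, and there is a measurable $u$ with $|u|\le KGV^r$ such that*

$$\rho_g+u(x)=\min_{a\in\mathbf A(x)}[g(x,a)+Qu(x,a)]\qquad\text{for all }x. \tag{4}$$

*The constant $K$ does not depend on $g$.*

Let $(\rho,h)$ be such a solution for $g=C$ and $r=1/p$. Define

$$\Phi:=C-\rho+Qh-h\ge0,\qquad v:=Q(h^2)-(Qh)^2 .$$

Then $\Phi\le KV^{1/p}$ and $v\le KV^{2/p}$. As a function of $a$, $\Phi$ is lower semicontinuous and $v$ is continuous. Under any policy,

$$S_n=n\rho+R_n+M_n+h(x_0)-h(x_n), \tag{5}$$

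where

$$R_n:=\sum_{t<n}\Phi(x_t,a_t),\qquad M_n:=\sum_{t<n}[h(x_{t+1})-Qh(x_t,a_t)].$$

We call the nondecreasing process $R$ the *regret*. The process $M$ is a martingale. By (2), its increments have bounded $p$th moments.

For $f\in\mathbf F$ let $\Delta(f):=\mu_f(C)-\rho=\mu_f(\Phi)$. We call $f$ *average cost optimal* (AC-optimal) if $\Delta(f)=0$. In that case (3) gives $E_x^fR_\infty<\infty$. The *asymptotic variance* of $f$, which is the variance in the central limit theorem for $S_n$, is

$$\sigma^2(f):=\mu_f\big(Q_f(h_f^2)-(Q_fh_f)^2\big),\qquad h_f:=\sum_{n\ge0}[Q_f^nC_f-\mu_f(C)].$$

ASSUMPTION 2.4. There is an AC-optimal $f^*\in\mathbf F$ with $\sigma:=\sigma(f^*)>0$.

The function in (1) is

$$\omega(\delta):=\sup\{|\sigma(f)-\sigma(f')|: f,f'\in\mathbf F,\ \Delta(f)\le\delta,\ \Delta(f')\le\delta\}.$$

**3. Pathwise overtaking criteria.** For real sequences, write $s\preceq s'$ if $s_n\le s_n'$ for all large $n$. This is Ramsey's order. In the next two definitions, $S^*$ and $S$ are the cost processes of $\pi^*$ and $\pi$, both started at $x$.

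DEFINITION 3.1. (a) A policy $\pi^*$ is *pathwise strong overtaking optimal* (pathwise strong OO) at $x$ if, for every $\pi\in\Pi$, there is a coupling in which $S^*\preceq S$ a.s.

(b) It is *pathwise good* at $x$ if, for every $\pi\in\Pi$, there is a coupling in which $\sup_n(S^*_n-S_n)<\infty$ a.s.

The pathwise form of the Gale–von Weizsäcker criterion, $\limsup(S_n^*-S_n)\le0$, lies between (a) and (b). The next notion does not mention couplings.

DEFINITION 3.2. A bounded Borel function $U$ on $\mathbb R^{\mathbb N}$ is *monotone* if $s\preceq s'$ implies $U(s)\le U(s')$. A policy $\pi^*$ is *universally optimal* at $x$ if $EU(S^*)\le EU(S)$ for every monotone $U$ and every $\pi\in\Pi$.

Monotone functionals include bounded increasing functions of $\limsup(s_n-b_n)/c_n$ or $\liminf(s_n-b_n)/c_n$, for any $b_n$ and $c_n>0$. They also include the indicator that a given budget is exceeded infinitely often, and the upper or lower density of the times at which it is exceeded. A pathwise strong OO policy is clearly both pathwise good and universally optimal.

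THEOREM 3.3. *Under Assumptions 2.1, 2.2 and 2.4, the following statements are equivalent:*

(i) *Condition (1) holds.*

(ii) *Every AC-optimal $f\in\mathbf F$ is pathwise strong OO at every state, with couplings in which $S_n-S_n^*\to\infty$ a.s.*

(iii) *Some policy in $\Pi$ is pathwise strong OO at some state.*

(iv) *Some policy in $\Pi$ is pathwise good at some state.*

(v) *Some policy in $\Pi$ is universally optimal at some state.*

Necessity holds in a stronger form. Call $E\subset\mathbb R^{\mathbb N}$ a *lower set* if $s'\in E$ and $\sup_n(s_n-s_n')<\infty$ imply $s\in E$.

THEOREM 3.4. *Suppose that Assumptions 2.1, 2.2 and 2.4 hold and that (1) fails. Then there are Borel lower sets $E_1,E_2$ and a deterministic Markov policy $\pi_1$ such that, for every $x$,*

$$P_x^{\pi_1}(S\in E_1)=P_x^{f^*}(S\in E_2)=1,\qquad P_x^\pi(S\in E_1\cap E_2)=0\quad\text{for all }\pi\in\Pi .$$

REMARK 3.5. For expected costs, overtaking optimality in $\mathbf F$ is equivalent to bias optimality [Hernández-Lerma and Vega-Amaya (1998), Theorem 4.12]. By Theorem 3.3, the bias plays no role in the pathwise problem. Either every AC-optimal stationary policy is pathwise strong OO, or no policy is.

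**4. Regret and the invariance principle.** Let $\mathcal N$ be the class of nonnegative nondecreasing sequences $(a_n)$ such that

$$\sum_n(a_n/n)^2<\infty,\qquad\text{or equivalently}\qquad\sum_j2^{-j}a_{2^j}^2<\infty. \tag{6}$$

A nondecreasing sequence of order $\sqrt n/(\log n)^\kappa$ is in $\mathcal N$ exactly when $\kappa>1/2$. By a *Gaussian walk* we mean the partial sums of independent standard normal variables.

THEOREM 4.1. *Suppose that Assumptions 2.1, 2.2 and 2.4 and condition (1) hold. There is $(b_n)\in\mathcal N$ such that, for every policy and initial state, the controlled process can be coupled with a Gaussian walk $W$ so that*

$$S_n=n\rho+\sigma W_n+R_n+O(R_n^{2/3}+b_n)\qquad\text{a.s.} \tag{7}$$

The class $\mathcal N$ determines both how much regret is harmless and how large a lead is possible.

THEOREM 4.2. *Under the hypotheses of Theorem 4.1, fix $x$ and a nonnegative nondecreasing sequence $(a_n)$.*

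(a) *Suppose that $(a_n)\in\mathcal N$ and that $R_n=O(a_n)$ a.s. under $\pi^*$. Then for every $\pi\in\Pi$ there is a coupling in which*

$$S_n^*+a_n\le S_n\quad\text{for all large }n,\ \text{a.s.} \tag{8}$$

*This remains true if either $S^*$ or $S$ is replaced by $(n\rho+\sigma W_n)$, with $W$ a Gaussian walk.*

(b) *Suppose that $(a_n)\notin\mathcal N$. A policy under which, with positive probability, $R_n\ge a_n$ for all large $n$ is neither pathwise good nor universally optimal. Moreover, for $\pi=f^*$, no policy $\pi^*$ and no coupling satisfy (8).*

If $E_x^\pi S_n-n\rho=O(n^\kappa)$ with $\kappa<1/2$, then (5) and the Borel–Cantelli lemma along $n=2^j$ give $R_n=O(n^{\kappa'})$ a.s. for every $\kappa'>\kappa$. Thus (a) covers adaptive policies with logarithmic expected regret, such as those of Burnetas and Katehakis (1997).

We also obtain the integral-test form of the law of the iterated logarithm.

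COROLLARY 4.3. *Assume the hypotheses of Theorem 4.1. Let $(\varphi_n)$ be positive and nondecreasing, and put*

$$I:=\sum_n\frac{\varphi_n}{n}e^{-\varphi_n^2/2},\qquad Z_n:=\frac{S_n-n\rho}{\sigma\sqrt n}.$$

(a) *Under every policy, almost surely, $Z_n>\varphi_n$ infinitely often if $I=\infty$, and $Z_n\ge-\varphi_n$ eventually if $I<\infty$.*

(b) *Under a universally optimal policy, almost surely, $Z_n\le\varphi_n$ eventually if $I<\infty$, and $Z_n<-\varphi_n$ infinitely often if $I=\infty$.*

Finally, we give three ways of checking (1).

PROPOSITION 4.4. *Suppose that Assumptions 2.1, 2.2 and 2.4 hold.*

(a) *If $\mathbf X$ and $\mathbf A$ are finite, then (1) holds if and only if all AC-optimal $f\in\mathbf F$ have the same asymptotic variance.*

(b) *Condition (1) holds if, for some $f_0\in\mathbf F$ and $\kappa\in(0,1]$,*

$$\|Q(\cdot\,|\,x,a)-Q(\cdot\,|\,x,f_0(x))\|_{\rm TV}\le K\Phi(x,a)^\kappa\quad\text{on }\mathbf K. \tag{9}$$

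(c) *Let $\mathbf X$ be finite, and replace $C$ by $C(x,a)+\sum_y\theta(x,y)Q(y\,|\,x,a)$. Then (1) holds for Lebesgue-almost every matrix $\theta$ for which Assumption 2.4 remains valid.*

**5. Proofs**

*Proof of Proposition 2.3.* Write $Tu$ for the right-hand side of (4). Assumption 2.1(b) makes $Qu(x,\cdot)$ continuous whenever $|u|\le KV$, so the minimum is attained by a measurable selector.

For $\alpha\in(0,1)$, the $\alpha$-discounted problem with cost $g$ has an optimal policy $f_\alpha\in\mathbf F$, and its value solves the discounted optimality equation [Hernández-Lerma and Lasserre (1999), Section 8.3]. Subtract $\mu_{f_\alpha}(g)/(1-\alpha)$ from this value and call the result $u_\alpha$. Then, using (3) for the bound,

$$|u_\alpha|\le KGV^r,\qquad \mu_{f_\alpha}(g)+u_\alpha=T(\alpha u_\alpha).$$

Let $\alpha\uparrow1$ along a sequence for which $\mu_{f_\alpha}(g)$ has a limit $m$. Let $u_-$ and $u_+$ be the lower and upper limits of $u_\alpha$. Compactness of $\mathbf A(x)$ and Fatou's lemma give

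$$Tu_-\le m+u_-,\qquad Tu_+\ge m+u_+.$$

Hence $T^nu_--nm$ decreases. By (2), $|T^nu_+-T^nu_-|\le KGV^r$, so the sequence is bounded below by $u_+-KGV^r$. Decreasing limits commute with $T$, so its limit $u$ satisfies $m+u=Tu$. Integration gives $m\le\mu_f(g)$ for every $f$, with equality for a minimizing selector. ∎

From now on Assumptions 2.1, 2.2 and 2.4 are in force. We first restate (1) in terms of

$$w(\delta):=\sup\{|\mu_f(v)-\sigma^2|: f\in\mathbf F,\ \Delta(f)\le\delta\}.$$

LEMMA 5.1. *For AC-optimal $f$ we have $\sigma^2(f)=\mu_f(v)$. For each $c>1$, condition (1) is equivalent to $\sum_jw(c^{-j})^2<\infty$.*

*Proof.* Up to a constant, $h_f-h$ equals $g_f:=\sum_n[Q_f^n\Phi_f-\Delta(f)]$. Take norms with respect to $\mu_f$. Since $\|\Phi_f\|_1=\Delta(f)$ and $\|\Phi_f\|_p\le K$, interpolation gives $\|\Phi_f\|_2\le K\Delta(f)^{2\kappa}$ for some $\kappa>0$.

The $L^2$ norm of the $n$th term of $g_f$ is at most $\|\Phi_f\|_2$. By (3), it is also at most $K\gamma^{n/p}$. Taking the geometric mean of these bounds and summing gives $\|g_f\|_2\le K\Delta(f)^\kappa$. The triangle inequality, applied to the stationary martingale increments built from $h_f$ and $h$, now yields

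$$|\sigma(f)-\mu_f(v)^{1/2}|\le K\Delta(f)^\kappa .$$

This proves the first assertion. Since $\sigma>0$ and $\mu_f(v)$ is bounded, it also gives $w(\delta)\le K(\omega(\delta)+\delta^\kappa)$ and $\omega(\delta)\le K(w(\delta)+\delta^\kappa)$. The second assertion follows because $w$ is bounded and monotone. ∎

Put $q:=p/2\in(1,2]$, and fix $\beta\in(0,1/10)$ such that

$$q(1-5\beta)>1. \tag{10}$$

LEMMA 5.2. *Let $z_1,z_2,\dots$ be random elements of Borel spaces, and let $\mathcal F_k$ be generated by $z_1,\dots,z_k$. Let $(\zeta_k)$ be $(\mathcal F_k)$-martingale differences with $E|\zeta_k|^p\le Kk^{2p\beta}$. Then $(z_k)$ can be realized together with a filtration $(\mathcal G_t)$, a $(\mathcal G_t)$-Brownian motion $B$, and stopping times $0=T_0\le T_1\le\cdots$, such that $z_k$ is $\mathcal G_{T_k}$-measurable and, almost surely,*

$$\sum_{i\le k}\zeta_i=B(T_k),\qquad T_k=\sum_{i\le k}E[\zeta_i^2\,|\,\mathcal F_{i-1}]+O(k^{1-\beta}).$$

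*Proof.* Skorokhod's randomized embedding assigns measurably to each centered law $\nu$ a stopping time $\tau$ with

$$B(\tau)\sim\nu,\qquad E\tau=\int y^2\,d\nu,\qquad E\tau^q\le K\int|y|^p\,d\nu$$

[see Hall and Heyde (1980), Appendix I]. Take $B$ and an independent sequence of independent uniform variables, and include the latter in $\mathcal G_0$.

At stage $k$, use one fresh uniform variable to embed the conditional law of $\zeta_k$, given $z_1,\dots,z_{k-1}$, in the Brownian motion after $T_{k-1}$. This defines $T_k$ and $\zeta_k$. Use another to draw $z_k$ from its conditional law given $z_1,\dots,z_{k-1}$ and $\zeta_k$.

The variables $T_k-T_{k-1}-E[\zeta_k^2\,|\,\mathcal F_{k-1}]$ are martingale differences for the filtration of the completed stages. Their $q$th moments are at most $Kk^{4q\beta}$. By (10), $\sum_kk^{4q\beta-q(1-\beta)}<\infty$. Martingale convergence and Kronecker's lemma finish the proof. ∎

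The next lemma shows that a controller cannot change the variance appreciably without paying in regret.

LEMMA 5.3. *Suppose that (1) holds, and put $\varepsilon(t):=1/t+w(t^{-\beta/2})/\sigma$ for $t\ge1$. There is $\eta\in(0,1/2)$ with the following property. For every policy and initial state, the controlled process can be realized together with a Brownian motion $B$ and a bounded predictable process $e$, relative to one filtration, such that $|e_t|\le\varepsilon(t)$ for $t\ge1$ and*

$$S_n=n\rho+R_n+\int_0^n(\sigma+e_t)\,dB(t)+O(R_n^{2/3}+n^{1/2-\eta})\qquad\text{a.s.} \tag{11}$$

*Proof. Step 1: the variance of a block.* Let $L_k:=\lceil k^{2\beta}\rceil$ and $t_k:=L_1+\dots+L_k$, so that $t_k$ is of order $k^{1+2\beta}$. Let $z_k$ consist of the pairs $(a_t,x_{t+1})$, $t_{k-1}\le t<t_k$, and an independent fair sign $\chi_k$. Define

$$\xi_k:=M_{t_k}-M_{t_{k-1}},\qquad s_k^2:=\frac{E[\xi_k^2\,|\,\mathcal F_{k-1}]}{L_k},\qquad \alpha_k:=E[R_{t_k}-R_{t_{k-1}}\,|\,\mathcal F_{k-1}],$$

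with $s_k\ge0$. Note that $L_ks_k^2$ is the conditional expectation of the sum of $v(x_t,a_t)$ over the block.

Let $K_0:=\sup_f|\mu_f(v)-\sigma^2|$. For $\delta\in(0,1]$ and either sign, the function

$$g:=w(\delta)+K_0\Phi/\delta\pm(v-\sigma^2)$$

has $\mu_f(g)\ge0$ for all $f$. To see this, consider the cases $\Delta(f)\le\delta$ and $\Delta(f)>\delta$ separately. Proposition 2.3 with $r=1$ therefore gives $g\ge u-Qu$ for some $u$ with $|u|\le KV/\delta$. Sum this inequality over the block, with $\delta=k^{-\beta}$, and use (2). We obtain

$$L_k\big(|s_k^2-\sigma^2|-w(k^{-\beta})\big)\le Kk^\beta\big(\alpha_k+V(x_{t_{k-1}})\big). \tag{12}$$

*Step 2: normalization.* Let $\bar s_k$ be the point nearest to $s_k$ in the interval with center $\sigma$ and radius $w(k^{-\beta})/\sigma$. If $\bar s_k\ne s_k$, then

$$(s_k-\bar s_k)^2\le\big(|s_k-\sigma|-w(k^{-\beta})/\sigma\big)(s_k+\sigma)\le|s_k^2-\sigma^2|-w(k^{-\beta}).$$

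Put $\zeta_k:=\xi_k/s_k$ if $s_k\ge\sigma/2$, and $\zeta_k:=\chi_k\sqrt{L_k}$ otherwise. These are martingale differences with conditional variance exactly $L_k$. By Minkowski's inequality, $E|\zeta_k|^p\le KL_k^p$.

The martingale difference $d_k:=\xi_k-\bar s_k\zeta_k$ has conditional variance $L_k(s_k-\bar s_k)^2$ in the first case, and $L_k(s_k^2+\bar s_k^2)$ in the second. By Lemma 5.1, $w(0+)=0$, so $\bar s_k\ge3\sigma/4$ beyond a deterministic index. From that index on, the variance in the second case is at most $KL_k(s_k-\bar s_k)^2$. Before it, that variance is bounded. Hence (12) gives, for all $k$,

$$E[d_k^2\,|\,\mathcal F_{k-1}]\le Kk^\beta\big(\alpha_k+V(x_{t_{k-1}})\big). \tag{13}$$

*Step 3: the error martingale.* By (2) and Kronecker's lemma,

$$\sum_{i\le k}V(x_{t_{i-1}})=O(k^{1+\beta/2})\qquad\text{a.s.}$$

Since $E(R_{t_i}-R_{t_{i-1}})^2\le Ki^{4\beta}$, the martingale strong law gives $\sum_{i\le k}\alpha_i=R_{t_k}+O(k)$. By (13), the martingale $D_k:=\sum_{i\le k}d_i$ thus has predictable quadratic variation

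$$\langle D\rangle_k=O(k^\beta R_{t_k}+k^{1+3\beta/2}).$$

Every square-integrable martingale satisfies $D_k=O((1+\langle D\rangle_k)^\vartheta)$ a.s. for $\vartheta>1/2$. Take $\vartheta:=1/2+\beta/10$, so that

$$(1+\beta)\vartheta<2/3,\qquad (1+3\beta/2)\vartheta<(1+2\beta)/2.$$

Distinguishing the cases $R_{t_k}\le k$ and $R_{t_k}>k$, we get, for some $\eta>0$ depending only on $\beta$,

$$D_k=O(R_{t_k}^{2/3}+t_k^{1/2-\eta}). \tag{14}$$

*Step 4: embedding.* Apply Lemma 5.2 to $(\zeta_k)$, so that $T_k=t_k+O(k^{1-\beta})$. Put $e_t:=\bar s_k-\sigma$ on $(T_{k-1},T_k]$. This process is bounded and predictable. With $Y(t):=\int_0^t(\sigma+e)\,dB$, we have

$$M_{t_k}=Y(T_k)+D_k.$$

Let $t_k\le n<t_{k+1}$. Then $|n-T_k|=O(n^{1-\beta})$. Since $d\langle Y\rangle\le K\,dt$, the exponential martingale inequality and the Borel–Cantelli lemma give

$$Y(n)-Y(T_k)=O(n^{1/2-\beta/3}).$$

The variables $h(x_n)$ and $M_{n+1}-M_n$ have bounded $p$th moments, so they are $O(n^{1/p+\beta/4})$ a.s. Therefore $M_n-M_{t_k}=O(n^{1/p+9\beta/4})$, and this exponent is below $1/2$ by (10). Together with (5) and (14), this proves (11), after decreasing $\eta$.

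Finally, $T_k\le k^2$ for all large $k$, almost surely. Hence $|e_t|\le\varepsilon(t)$ for all large $t$. Truncating $e_t$ at $\pm\varepsilon(t)$ for $t\ge1$ thus changes $Y$ only by $O(1)$. ∎

We next replace the extra stochastic integral by a drift. The feedback rule used for this is taken from Lifshits and Setterqvist (2015).

LEMMA 5.4. *Let $\varepsilon(\cdot)$ be positive and nonincreasing, with $\sum_j\varepsilon(2^j)^2<\infty$. There is $(b_n)\in\mathcal N$ with the following property. Let $N(t)=\int_0^te\,dB$, where $e$ is bounded and predictable and $|e_t|\le\varepsilon(t)$ for $t\ge1$. Then there is an adapted absolutely continuous process $g$ with $g(0)=0$ such that, almost surely,*

$$\int_0^\infty g'(t)^2\,dt<\infty,\qquad N(n)-g(n)=O(b_n).$$

*Proof.* Put $\varepsilon_j:=\varepsilon(2^j)$ and $r_j:=2^{j/2}\varepsilon_j$. Let $g=0$ on $[0,1]$. On $I_j:=[2^j,2^{j+1}]$, $j\ge0$, solve path by path the equation

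$$g'(t)=2^{-j}r_j\tan X(t),\qquad X(t):=\frac{N(t)-N(2^j)-g(t)+g(2^j)}{r_j}.$$

The solution is unique and adapted as long as $|X|<\pi/2$.

Since $d\langle X\rangle\le2^{-j}dt$, Itô's formula shows that $-\log\cos X$ has drift at most $2^{-j-1}(1-\tan^2X)$. Let $\tau$ be the first time that $|X|=\pi/2-1/m$, or $2^{j+1}$ if that is earlier. Then

$$E[-\log\cos X(\tau)]+2^{-j-1}E\int_{2^j}^\tau\tan^2X\,dt\le\tfrac12 .$$

Let $m\to\infty$. The first term shows that $|X|<\pi/2$ throughout $I_j$, almost surely. The second gives

$$E\int_{I_j}g'(t)^2\,dt\le2^{-j}r_j^2=\varepsilon_j^2.$$

Summing over $j$ proves that the energy of $g$ is finite.

For $2^j\le n<2^{j+1}$, put $b_n:=\sum_{i\le j}r_i$. Then $|N(n)-g(n)|\le|N(1)|+\pi b_n/2$. The sequence $2^{-j/2}b_{2^j}=\sum_{i\le j}2^{(i-j)/2}\varepsilon_i$ is square summable by Young's inequality. Hence $(b_n)\in\mathcal N$. ∎

LEMMA 5.5. *Let $B$ be a Brownian motion for some filtration. Let $g$ be adapted and absolutely continuous, with $g(0)=0$ and $\int_0^\infty g'(t)^2dt<\infty$ a.s. Then $(B(n)+g(n))$ can be coupled with a Gaussian walk $W$ so that $B(n)+g(n)-W_n$ is eventually constant, almost surely.*

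*Proof.* Stop $g$ when its energy reaches $m$, and call the result $g_m$. By Girsanov's theorem, the law of $B+g_m$ on $C[0,\infty)$ is absolutely continuous with respect to Wiener measure. Since $P(g_m=g)\to1$, the same is true of $B+g$.

The law of the unit increments of $B+g$ is therefore absolutely continuous with respect to that of an independent standard normal sequence. By Kolmogorov's zero-one law, the two laws agree on the tail $\sigma$-algebra. Two random sequences whose laws agree on the tail $\sigma$-algebra can be coupled so that they eventually coincide almost surely [Goldstein (1979); Thorisson (2000), Chapter 4]. ∎

*Proof of Theorem 4.1.* By Lemma 5.1, the function $\varepsilon$ of Lemma 5.3 satisfies the hypothesis of Lemma 5.4. The integral in (11) thus equals $\sigma[B(n)+g(n)/\sigma]+O(b_n)$. By Lemma 5.5, this is $\sigma W_n+O(b_n)$ in a suitable coupling. Replacing $b_n$ by $b_n+n^{1/2-\eta}$ gives (7). ∎

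*Proof of Theorem 4.2(a).* Choose $(c_n)\in\mathcal N$ with $1+a_n+b_n=o(c_n)$. By (6), it suffices to multiply $1+a_n+b_n$ by a factor that increases to infinity slowly enough.

Let $\phi$ be piecewise linear, with $\phi(0)=0$ and $\phi(2^j)=c_{2^{j+1}}$ for $j\ge0$. Then $\phi(n)\ge c_n$, and $\int_0^\infty\phi'(t)^2dt<\infty$ by (6). Lemma 5.5, with $g=-\phi/\sigma$, gives Gaussian walks $W$ and $W^*$ such that

$$\sigma W_n^*=\sigma W_n-\phi(n)+O(1).$$

Use Theorem 4.1 to attach the process of $\pi$ to $W$, and that of $\pi^*$ to $W^*$. Since $y-Ky^{2/3}$ is bounded below on $[0,\infty)$,

$$S_n\ge n\rho+\sigma W_n-o(c_n),\qquad S_n^*=n\rho+\sigma W_n^*+o(c_n).$$

Hence $S_n-S_n^*\ge(1-o(1))c_n$, which implies (8). The process $n\rho+\sigma W_n$ satisfies (7) with zero regret, so the last assertion follows in the same way. ∎

We turn to the negative results. For a real sequence $s$, put

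$$X_j(s):=2^{-j/2}(s_{2^j}-2^j\rho).$$

LEMMA 5.6. *Let $\lambda_j\ge0$ and $\sum_j\lambda_j^2<\infty$.*

(a) *Under every policy, almost surely as $J\to\infty$,*

$$\sum_{j\le J}\lambda_jX_j(S)=\sum_{j\le J}\lambda_j2^{-j/2}R_{2^j}+O(1). \tag{15}$$

(b) *Let $G_j:=2^{-j/2}B(\tau_j)$, where $B$ is a Brownian motion and $(\tau_j)$ is deterministic and nondecreasing, with $0\le\tau_j\le K2^j$. If $u$ is Lipschitz, then the partial sums of $\sum_j\lambda_j[u(G_j)-Eu(G_j)]$ are almost surely bounded.*

*Proof.* Let $H_j$ denote $2^{-j/2}M_{2^j}$ in case (a), and $u(G_j)-Eu(G_j)$ in case (b). Condition successively on the past up to time $2^i$, or up to time $\tau_i$, respectively. This writes $H_j=\sum_{i=0}^jH_{j,i}$ as a sum of martingale differences with $\|H_{j,i}\|_2\le K2^{(i-j)/2}$.

For fixed $l\ge0$, the partial sums of $\sum_{j\ge l}\lambda_jH_{j,j-l}$ form a martingale. By Doob's inequality, their supremum in absolute value has $L^2$ norm at most $K2^{-l/2}$. Summing over $l$ shows that $\sup_J|\sum_{j\le J}\lambda_jH_j|$ is finite a.s.

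This proves (b). Part (a) follows from (5), since $\sum_j\lambda_j2^{-j/2}E|h(x_0)-h(x_{2^j})|<\infty$. ∎

*Proof of Theorem 3.4.* By Lemma 5.1, there are $f_j\in\mathbf F$, $j\ge1$, with $\Delta(f_j)\le4^{-j}$, such that the numbers $y_j:=\mu_{f_j}(v)-\sigma^2$ satisfy $\sum y_j^2=\infty$. Either the positive or the negative $y_j$ already give a divergent sum. Replace the remaining $f_j$ by $f^*$, so that all $y_j\ge0$ or all $y_j\le0$. Since $(y_j)\notin\ell^2$, there are $\lambda_j\ge0$ with

$$\sum\lambda_j^2<\infty,\qquad\sum\lambda_j|y_j|=\infty. \tag{16}$$

Let $\pi_1$ use $f^*$ at time $0$, and $f_j$ at times $2^{j-1}\le t<2^j$. Define the nondecreasing sequence

$$\tau_j:=2^j\sigma^2+\sum_{i\le j}2^{i-1}y_i.$$

We first approximate the costs of $\pi_1$ by Gaussian variables. By (2) and (3), $ER_{2^j}\le K(j+1)$. Hence $R_{2^j}$, like $h(x_{2^j})$, is $O(2^{j/4})$ a.s.

By (3), the Poisson equation for $v$ under $f_i$ has a solution bounded by $KV^{2/p}$. The sum of $v(x_t,a_t)-\mu_{f_i}(v)$ over $2^{i-1}\le t<2^i$ is therefore a sum of martingale differences and two boundary terms, all bounded in $L^q$. By Burkholder's inequality, its $L^q$ norm is at most $K2^{i/q}$. Since $1/q<1-\beta$, the Borel–Cantelli lemma gives

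$$\sum_{t<2^j}v(x_t,a_t)=\tau_j+O(2^{j(1-\beta)})\qquad\text{a.s.}$$

Apply Lemma 5.2 to the increments of $M$, and bound the Brownian increments as in Step 4 above. This gives

$$X_j(S)=G_j+O(2^{-j\beta/3}),\qquad G_j:=2^{-j/2}B(\tau_j). \tag{17}$$

The standard deviation $\sigma_j$ of $G_j$ is bounded, and $\sigma_j^2-\sigma^2=\sum_{i\le j}2^{i-1-j}y_i$. So $\sigma_j-\sigma$ has the common sign of the $y_i$, and $|\sigma_j-\sigma|\ge|y_j|/K$.

Put $u_1(z):=\min(z,0)$ if the $y_j$ are nonnegative, and $u_1(z):=\max(z,0)$ otherwise. Put $u_2(z):=z-u_1(z)$. Let $m_i$ be the mean of $u_i$ under the law $N(0,\sigma^2)$. Then $m_1+m_2=0$, and

$$Eu_1(G_j)-m_1=-\frac{|\sigma_j-\sigma|}{\sqrt{2\pi}}\le-\frac{|y_j|}{K}. \tag{18}$$

Define

$$E_1:=\Big\{s:\ \lim_{J\to\infty}\sum_{j\le J}\lambda_j[u_1(X_j(s))-m_1]=-\infty\Big\},$$

$$E_2:=\Big\{s:\ \sup_J\sum_{j\le J}\lambda_j[u_2(X_j(s))-m_2]<\infty\Big\}.$$

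These are Borel lower sets, because $u_1$ and $u_2$ are nondecreasing and Lipschitz, and $\sum\lambda_j2^{-j/2}<\infty$.

By (16)–(18) and Lemma 5.6(b), $S\in E_1$ a.s. under $\pi_1$. The same argument with every $f_j=f^*$ shows that $S\in E_2$ a.s. under $f^*$. Finally, $s\in E_1\cap E_2$ implies $\sum_{j\le J}\lambda_jX_j(s)\to-\infty$. Since $R\ge0$, (15) shows that this has probability zero under every policy. ∎

*Proof of Theorem 3.3.* An AC-optimal stationary policy has $R_\infty<\infty$ a.s. So Theorem 4.2(a), with $a_n=n^{1/4}$, gives (i)⇒(ii). Clearly (ii) implies (iii), and (iii) implies both (iv) and (v).

Suppose that (i) fails, and take $E_1,E_2$ from Theorem 3.4. Comparison with $\pi_1$ and $f^*$ shows that a pathwise good policy would have $S^*\in E_1\cap E_2$ a.s. So would a universally optimal policy, because the functions $1-1_{E_i}$ are monotone. This contradicts Theorem 3.4, so (iv) and (v) both fail. ∎

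*Proof of Theorem 4.2(b).* Since (6) fails, there are $\lambda_j\ge0$ with $\sum\lambda_j^2<\infty$ and $\sum\lambda_j2^{-j/2}a_{2^j}=\infty$. By (15), the lower set

$$E:=\Big\{s:\sup_J\sum_{j\le J}\lambda_jX_j(s)<\infty\Big\}$$

has probability one under $f^*$. Again by (15), under any policy, $S\notin E$ a.s. on the event that $R_n\ge a_n$ eventually. This proves the first assertion. If (8) held with $\pi=f^*$, then (15) applied to $S^*$ would force $S\notin E$, a contradiction. ∎

*Proof of Corollary 4.3.* For a Gaussian walk, the probability that $W_n>\varphi_n\sqrt n$ infinitely often is $0$ if $I<\infty$ and $1$ if $I=\infty$ [Feller (1946)]. By symmetry, the same holds for $-W$.

Theorem 4.2(a) couples any policy so that $(n\rho+\sigma W_n)\preceq S$. This gives (a). It also couples $f^*$ so that $S^*\preceq(n\rho+\sigma W_n)$, which gives (b) for $f^*$. The complements of the events in (b) have monotone indicators, so (b) holds for every universally optimal policy. ∎

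*Proof of Proposition 4.4.* (a) Since $\mathbf F$ is finite, $\omega(\delta)=\omega(0)$ for small $\delta$.

(b) Let $u$ solve the Poisson equation for $v$ under $f_0$, with $|u|\le KV^{2/p}$. The function $d:=v-\mu_{f_0}(v)+Qu-u$ vanishes at $a=f_0(x)$, and $\mu_f(d)=\mu_f(v)-\mu_{f_0}(v)$.

Let $m(x,a)$ be the left-hand side of (9). Apply Hölder's inequality to the changes in $Q(h^2)$, $Qh$ and $Qu$ between $a$ and $f_0(x)$. This gives $|d|\le KV^{2/p}m^{1-2/p}$. Hence

$$|\mu_f(v)-\mu_{f_0}(v)|\le K\mu_f(m)^{1-2/p}\le K\Delta(f)^{\kappa(1-2/p)}.$$

Taking $f=f^*$ shows that $\mu_{f_0}(v)=\sigma^2$. So $w(\delta)$ is bounded by a multiple of a positive power of $\delta$, and Lemma 5.1 applies.

(c) Put $m_f(x,y):=\mu_f(x)Q(y\,|\,x,f(x))$. The optimal average cost

$$\rho(\theta)=\min_f[\mu_f(C)+\langle\theta,m_f\rangle]$$

is concave. By Alexandrov's theorem it has a second-order expansion at almost every $\theta$. At such a point, with $\Delta$, $h$ and $v$ referring to the perturbed cost,

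$$\Delta(f)+\langle\theta',m_f-\nabla\rho(\theta)\rangle\ge-K|\theta'|^2$$

for all $f$ and all small $\theta'$. Taking $\theta'$ to be a small negative multiple of $m_f-\nabla\rho(\theta)$ gives $|m_f-\nabla\rho(\theta)|^2\le K\Delta(f)$. Moreover,

$$\mu_f(v)=\sum_x\ \min_{|c|\le\max|h|}\ \sum_ym_f(x,y)(h(y)-c)^2$$

is a Lipschitz function of $m_f$. Hence $w(\delta)=O(\sqrt\delta)$, and Lemma 5.1 applies. ∎

**6. Examples.** The first example shows that (1) can fail in a smooth three-state model in which one policy minimizes the expected cost for every horizon.

EXAMPLE 6.1. Let $\mathbf X=\{-1,0,1\}$, $\mathbf A(x)=[0,1]$ and $\kappa>0$. Put

$$Q(\pm1\,|\,x,a)=\frac{1+a}{6},\qquad Q(0\,|\,x,a)=\frac{2-a}{3},\qquad C(x,a)=x+\exp(-a^{-\kappa}),$$

where the exponential is $0$ at $a=0$. Assumptions 2.1, 2.2 and 2.4 hold with $V=1$, and

$$\rho=0,\qquad h(x)=x,\qquad\Phi=\exp(-a^{-\kappa}),\qquad v=(1+a)/3.$$

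The policy $f^*\equiv0$ is the only AC-optimal stationary policy. It minimizes $E_x^\pi S_n$ for all $n$ and $x$.

Every $\mu_f$ gives mass at least $1/6$ to each state. Hence $w(\delta)$ is of exact order $(\log(1/\delta))^{-1/\kappa}$ as $\delta\downarrow0$. By Lemma 5.1 and Theorem 3.3, $f^*$ is pathwise strong OO if $\kappa<2$. If $\kappa\ge2$, no policy is even pathwise good.

EXAMPLE 6.2. Consider the inventory system of Hernández-Lerma and Vega-Amaya (1998), Section 6:

$$x_{t+1}=(x_t+a_t-\xi_t)^+,\qquad a_t\in[0,\theta],\qquad C(x,a)=ca+k(x+a)-sE\min(x+a,\xi).$$

The demands $\xi_t\ge0$ are independent and identically distributed, with finite mean greater than $\theta$ and a bounded continuous density. That paper verifies its hypotheses with an exponential weight $V$. Since $C$ grows linearly, Assumptions 2.1 and 2.2 hold.

Suppose in addition that $c,k>0$, that $s>c+k$, and that the density is positive on $[0,\infty)$ and of bounded variation. We show that a base-stock policy is pathwise strong OO.

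Put $y=x+a$, $r=s-c$ and $h(x)=u(x)-cx$. The optimality equation becomes

$$\rho+u(x)=\min_{x\le y\le x+\theta}H(y),\qquad H(y):=(k-r)y+E\big[r(y-\xi)^++u((y-\xi)^+)\big].$$

If $u$ is convex with slopes at least $k-r$, then

$$H(y)-(k-r)y-kE(y-\xi)^+\quad\text{is convex and nondecreasing.} \tag{19}$$

Thus the operator on the right of the optimality equation preserves this class of functions, and so do its discounted versions. The relative discounted values belong to the class and are locally uniformly bounded. A subsequence of them therefore converges. By the proof of Proposition 2.3, we may take $u$ in the class.

By (19), $H$ is strongly convex on bounded intervals. If its slope had a finite limit $m$ at infinity, so would that of $u$, and the definition of $H$ would give $m=k+m$. Hence its slope tends to infinity. Also $H'(0+)=k-r<0$. So $H$ has a unique minimizer $y^*>0$, and the base-stock policy

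$$f^*(x):=\min\{\theta,(y^*-x)^+\}$$

attains the minimum in the optimality equation.

We have $\Phi(x,a)\ge|a-f^*(x)|^2/K$. For $x\le y^*+1$ this follows from strong convexity, and for larger $x$ from $H'(x)\ge H'(y^*+1)>0$. Since the density has bounded variation, $Q$ is Lipschitz in $a$ for the total variation norm. Hence (9) holds with $f_0=f^*$ and $\kappa=1/2$.

Finally, under $f^*$ the next state always has a positive density on $(0,\min(\theta,y^*))$, where $h$ is strictly decreasing. So $v(x,f^*(x))>0$ for all $x$, and $\sigma>0$. By Proposition 4.4(b) and Theorem 3.3, $f^*$ is pathwise strong OO among all policies.

**7. Concluding remarks and open problems.** Under Assumptions 2.1, 2.2 and 2.4, the pathwise overtaking problem over all policies reduces to the integral test (1) on stationary policies. Three questions remain.

The first is the case of zero variance. Assumption 2.4 cannot simply be dropped. Suppose that the controller chooses once between a sure cost $0$ and a fair lottery on $\pm1$, and that the process is then absorbed at zero cost. Then $\omega\equiv0$, but no policy is universally optimal. A characterization in this case must involve transient costs.

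The second is the moment condition. Asymptotic variances exist for $p=2$, but our approximation needs $p>2$. We do not know the correct test for $p=2$.

The third is the structure of the order when (1) fails. Theorem 3.4 shows that no cost process is then smallest. We do not know whether undominated policies always exist, or whether they can be stationary.
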